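# DISJOINT OCCURRENCE FOR LOG CONCAVE RANDOM VARIABLES GIVEN THEIR SUM, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_k$ be independent, all with $\mathrm{PF}_2$ (log concave) densities or all with $\mathrm{PF}_2$ probability functions on the integers. Joag-Dev and Proschan (1983) proved that, given their sum, such variables are negatively associated. We show that, under the same hypothesis, the two disjoint sets of variables in the definition of negative association may be chosen after the outcome is seen. That is, the conditional distribution satisfies the van den Berg–Kesten inequality for increasing events. It also satisfies the dual inequality for one increasing and one decreasing event. If the variables are nonnegative, then moreover $P(A+B)\le P(A)P(B)$ for all increasing Borel subsets $A,B$ of the real or integer orthant, respectively. The results persist when the sums over several disjoint groups are fixed or are weighted by log concave functions. Applications are made to standard multivariate distributions, to system lifetimes, and to optimal allocation.

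*AMS subject classifications.* Primary 60E15; secondary 62H05, 05A20.

*Key words and phrases.* Negative association, BK inequality, disjoint occurrence, $\mathrm{PF}_2$ densities, strongly new better than used.

## 1. Introduction and summary.

Joag-Dev and Proschan (1983) call random variables negatively associated (NA) if any two increasing functions of disjoint sets of them have nonpositive covariance. Their main result, Theorem 2.8 of that paper, rests on a monotonicity theorem of Efron (1965). It says that independent $\mathrm{PF}_2$ variables are NA given their sum. The two sets of variables must be named in advance, whereas in problems of allocation and packing they usually depend on the outcome.

For increasing events $A$ and $B$, let $A\square B$ be the event that there exist two disjoint sets of variables whose values guarantee $A$ and $B$, respectively. Van den Berg and Kesten (1985) proved the *BK inequality*

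$$P(A\square B)\le P(A)P(B) \tag{1.1}$$

for independent binary variables. For independent nonnegative variables that are new better than used, they proved the stronger inequality

$$P(A+B)\le P(A)P(B),\qquad A+B=\{\alpha+\beta:\alpha\in A,\ \beta\in B\}. \tag{1.2}$$

In (1.2) even a single variable may be divided between the two events. Reimer (2000) extended (1.1) to arbitrary events in a finite product space, and Kahn, Saks and Smyth (2011) found a dual inequality. Inequality (1.1) implies NA, and Markström (2010) showed that the converse is false.

The closest earlier results for dependent variables concern the binary case. Van den Berg and Jonasson (2012) proved (1.1) for independent Bernoulli variables given their sum, and for products of such distributions. Van den Berg and Gandolfi (2013) proved it for the antiferromagnetic Curie–Weiss model, and for a three-body variant under the negative lattice condition. Both papers reach Reimer's theorem by pairing coordinates at random. In other directions, Pilipczuk and Wojtaszczyk (2008) established NA for the absolute values of the coordinates on generalized Orlicz balls, and Borcea, Brändén and Liggett (2009) established it for strongly Rayleigh measures. The latter class contains conditioned Bernoulli variables but does not cover general $\mathrm{PF}_2$ variables (Remark 2.12).

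Our main result is Theorem 2.9. It gives (1.1) and its dual for *all* independent $\mathrm{PF}_2$ variables conditioned on their sum, in both the lattice and the continuous case. It gives (1.2) as well when the variables are nonnegative. Together with Corollary 2.10, it contains the theorem of Joag-Dev and Proschan and the BK inequalities for dependent variables just quoted.

Section 2 gives the definitions and proofs. The central step is a counting inequality for the middle level of a box (Theorem 2.6), which we prove by joining the identity to the reflection of the box through a rational family of linear operators. Reimer's theorem is not used. Section 3 contains the applications.

Several ingredients are borrowed. Working with two independent copies, and estimating a cardinality by a dimension, are both features of Reimer's proof. The first device is also used by van den Berg and Jonasson, and is called folding by van den Berg and Gandolfi. Raising and lowering operators on a box are familiar from Sperner theory; see Proctor (1982). The operator $R_c$ below is, after a change of parameter, the $\mathfrak{sl}_2$ dynamical Weyl group operator $B$ of Tarasov and Varchenko (2000) and Etingof and Varchenko (2002, Proposition 14). Formula (2.6) is a form of the tensor product rule in Lemma 4 of the latter paper. We prove directly all that we need about $R_c$.

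Monotonicity is always meant in the weak sense, and vectors are ordered coordinatewise. We write $[k]=\{1,\dots,k\}$, $|z|=\sum z_i$, and $(c)_n=c(c+1)\cdots(c+n-1)$, with $(c)_0=1$. The vector $z1_I$ agrees with $z$ on $I$ and vanishes elsewhere. The sets $\mathbb Z_+$ and $\mathbb R_+$ include zero.

## 2. Theoretical results.

An *increasing family* is a collection $(A_I)$, $I\subset[k]$, of increasing Borel subsets of $\mathbb R^k$, possibly empty, such that membership in $A_I$ depends only on the coordinates in $I$. Decreasing families are defined in the same way. The union of a family is denoted by the same letter without a subscript, so that $A=\bigcup_I A_I$.

**DEFINITION 2.1.** A random vector $\mathbf X=(X_1,\dots,X_k)$ is *BK* if, for all increasing families $(A_I)$ and $(B_J)$,

$$P\Big\{\mathbf X\in\bigcup_{I\cap J=\emptyset}(A_I\cap B_J)\Big\}\le P(\mathbf X\in A)\,P(\mathbf X\in B). \tag{2.1}$$

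It is *dual BK* if, for every increasing family $(A_I)$ and every decreasing family $(C_J)$,

$$P\Big\{(\mathbf X,\mathbf X')\in\bigcup_{I\cap J=\emptyset}(A_I\times C_J)\Big\}\le P(\mathbf X\in A\cap C), \tag{2.2}$$

where $\mathbf X'$ is an independent copy of $\mathbf X$.

To recover (1.1), let $A_I$ be the event that the variables in $I$ guarantee $A$, and define $B_J$ likewise.

**DEFINITION 2.2** (van den Berg and Kesten, 1985). A random vector in $\mathbb R_+^k$ is *strongly new better than used* (SNBU) if its distribution satisfies (1.2) for all increasing Borel sets $A,B\subset\mathbb R_+^k$. For a lattice vector the term refers instead to increasing subsets of $\mathbb Z_+^k$.

The set $A+B$ is analytic, so its probability is well defined.

**PROPERTY $\mathrm P_1$.** SNBU implies BK. Each of BK and dual BK implies NA.

**PROOF.** Suppose that $x\ge0$ lies in $A_I\cap B_J$ with $I\cap J=\emptyset$. Then $x1_I\in A$ and $x-x1_I\in B$, which gives the first assertion.

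For the second, take families with one nonempty member each, $A_I$ and $B_J$, where $I\cap J=\emptyset$, and let $C_J$ be the complement of $B_J$. Each of (2.1) and (2.2) then says that the indicators of $A_I$ and $B_J$ have nonpositive covariance. Integration over level sets gives NA. □

**PROPERTY $\mathrm P_2$.** Let $\mathbf X$ be BK. For $1\le j\le m$ and $I\subset[k]$, let $f_{j,I}$ be a nonnegative increasing Borel function of the coordinates in $I$. Then

$$E\max_{I_1,\dots,I_m\ \mathrm{disjoint}}\ \prod_{j=1}^m f_{j,I_j}(\mathbf X)\ \le\ \prod_{j=1}^m E\max_I f_{j,I}(\mathbf X). \tag{2.3}$$

**PROOF.** For $m=2$, the maximum on the left is at most

$$\int_0^\infty\!\!\int_0^\infty 1\{f_{1,I}(\mathbf X)>u,\ f_{2,J}(\mathbf X)>v\text{ for some disjoint }I,J\}\,du\,dv.$$

Take expectations and apply (2.1). For larger $m$, let $g_J$ be the maximum of $\prod_{j\ge2}f_{j,I_j}$ over disjoint $I_2,\dots,I_m\subset J$. Apply the case $m=2$ to $f_{1,I}$ and $g_J$, and use induction. □

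For independent variables, inequalities of this form are studied by Goldstein and Rinott (2007).

**PROPERTY $\mathrm P_3$.** BK and dual BK are inherited by increasing Borel functions of disjoint sets of variables. SNBU is inherited by sums over disjoint sets of variables. In particular, all three properties pass to subvectors.

**PROOF.** Monotone events that depend on disjoint sets of the new variables are monotone events that depend on disjoint sets of the old ones. This proves the first assertion.

For the second, let $Tx$ be the vector of sums. If $x\ge0$ and $Tx=\alpha+\beta$ with $\alpha,\beta\ge0$, then $x=y+y'$ for some $y,y'\ge0$ with $Ty=\alpha$ and $Ty'=\beta$. In the lattice case $y$ and $y'$ can be taken integral. Hence $T^{-1}(A+B)\subset T^{-1}A+T^{-1}B$ on the orthant. □

We turn to the algebraic part of the argument. Consider real polynomials in $\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_k$. The *weight* of a monomial $\xi^z\eta^{z'}$ is $|z|-|z'|$. For $a\in\mathbb Z_+^k$, let $V(a,h)$ be the finite dimensional space spanned by the monomials of weight $h$ with $z+z'=a$. The derivations

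$$U=\sum_i\xi_i\frac{\partial}{\partial\eta_i},\qquad D=\sum_i\eta_i\frac{\partial}{\partial\xi_i}$$

map $V(a,h)$ into $V(a,h+2)$ and $V(a,h-2)$, respectively. The derivation $UD-DU$ sends $\xi_i$ to $\xi_i$ and $\eta_i$ to $-\eta_i$, so it acts on $V(a,h)$ as multiplication by $h$. By induction on $n\ge1$,

$$UD^nw=D^nUw+n(h-n+1)D^{n-1}w,\qquad w\in V(a,h). \tag{2.4}$$

**DEFINITION 2.3.** For $c>0$, let

$$R_c=\sum_{n\ge0}\frac{(-1)^n}{n!\,(c)_n}\,D^nU^n. \tag{2.5}$$

On each $V(a,h)$ the sum is finite, and $R_c$ maps $V(a,h)$ into itself. Its matrix in the monomial basis has entries that are rational in $c$, with no poles in $c>0$. This matrix tends to the identity as $c\to\infty$.

**LEMMA 2.4.** (a) *If $|z|=|z'|$, then $R_1(\xi^z\eta^{z'})=(-1)^{|z|}\xi^{z'}\eta^z$.*

(b) *Let $\alpha\in\mathbb Z_+^k$, $\ell=|\alpha|$, $w\in V(a,-\ell)$ and $c>1$. Then*

$$R_c(\xi^\alpha w)=\sum_{j=0}^{\ell}\frac{(-1)^j}{j!\,(c+\ell-j-1)_j}\,(D^j\xi^\alpha)\,(U^jR_cw). \tag{2.6}$$

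**PROOF.** (a) The exponentials $e^U$ and $e^{-D}$ are the ring automorphisms given by the substitutions $\eta\mapsto\eta+\xi$ and $\xi\mapsto\xi-\eta$. Therefore

$$\sum_{m,n\ge0}\frac{(-1)^m}{m!\,n!}D^mU^n(\xi^z\eta^{z'})=e^{-D}e^U(\xi^z\eta^{z'})=(\xi-\eta)^z\xi^{z'}.$$

Compare the parts of weight zero. On the left these are the terms with $m=n$, whose sum is $R_1(\xi^z\eta^{z'})$ because $(1)_n=n!$. On the right the only such term is $(-\eta)^z\xi^{z'}$.

(b) Let $v$ have weight $h$. Applying (2.4) to $U^nv$, which has weight $h+2n$, gives

$$UD^nU^nv=D^nU^{n+1}v+n(h+n+1)D^{n-1}U^nv.$$

After collecting terms, the coefficient of $D^nU^{n+1}v$ in $UR_cv$ is

$$\frac{(-1)^n}{n!\,(c)_n}-\frac{(-1)^n(h+n+2)}{n!\,(c)_{n+1}}=\frac{c-h-2}{c}\cdot\frac{(-1)^n}{n!\,(c+1)_n}.$$

Thus

$$c\,UR_cv=(c-h-2)\,R_{c+1}Uv. \tag{2.7}$$

Use (2.7) with $v=U^jw$, $h=2j-\ell$, and $c+j$ in place of $c$. The factor on the right becomes $c+\ell-j-2$, which is at least $c-1>0$ for $j<\ell$. Induction on $j$ now yields

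$$R_{c+j}U^jw=\frac{(c)_j}{(c+\ell-j-1)_j}\,U^jR_cw,\qquad 0\le j\le\ell. \tag{2.8}$$

Since $U\xi^\alpha=0$, Leibniz's rule gives

$$D^nU^n(\xi^\alpha w)=\sum_{j+m=n}\frac{n!}{j!\,m!}\,(D^j\xi^\alpha)\,(D^mU^mU^jw).$$

Insert this in (2.5) and use $(c)_{j+m}=(c)_j(c+j)_m$ to obtain

$$R_c(\xi^\alpha w)=\sum_{j\ge0}\frac{(-1)^j}{j!\,(c)_j}\,(D^j\xi^\alpha)\,(R_{c+j}U^jw).$$

Here $D^j\xi^\alpha=0$ for $j>\ell$, so (2.8) gives (2.6). □

The next lemma lets one part of a configuration serve the first event and the remaining part serve the second.

**LEMMA 2.5.** *Let $\alpha,\beta,\rho\in\mathbb Z_+^k$ satisfy $|\alpha|+|\beta|=|\rho|$. For all large $c$ there is a polynomial $\phi_c\in V(\alpha+\beta+\rho,0)$ such that*

(i) *$\xi^\alpha$ divides $\phi_c$;*

(ii) *$\xi^\beta$ divides $R_c\phi_c$;*

(iii) *$\phi_c\to\xi^{\alpha+\beta}\eta^\rho$ as $c\to\infty$.*

**PROOF.** On $V(\beta+\rho,-|\alpha|)$ the operator $R_c$ is invertible for large $c$, and its inverse tends to the identity. Put

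$$\phi_c=\xi^\alpha R_c^{-1}(\xi^\beta\eta^\rho).$$

Then (i) and (iii) are clear. By (2.6), $R_c\phi_c$ is a sum of multiples of the polynomials $U^j(\xi^\beta\eta^\rho)=\xi^\beta U^j\eta^\rho$. This proves (ii). □

Now fix a partition of $[k]$ into groups $G_1,\dots,G_r$, and put $S_b(x)=\sum_{i\in G_b}x_i$. For $a\in\mathbb Z_+^k$, let

$$Z_a=\{z\in\mathbb Z^k:\ 0\le z\le a,\ \ 2S_b(z)=S_b(a)\text{ for }b=1,\dots,r\}.$$

The reflection $z\mapsto a-z$ maps $Z_a$ onto itself.

**THEOREM 2.6.** *For all increasing sets $A,B\subset\mathbb Z_+^k$,*

$$\#\{z\in Z_a:z\in A+B\}\le\#\{z\in Z_a:z\in A,\ a-z\in B\}. \tag{2.9}$$

**PROOF.** Let $N$ denote the left side. We may suppose that $N>0$. Let $V$ be the space with basis $e_z=\xi^z\eta^{a-z}$, $z\in Z_a$. It is the tensor product of the weight zero spaces belonging to the separate groups.

Let $Q_c$ be the tensor product of the operators (2.5) formed within the separate groups. Its matrix entries are rational in $c$, with no poles in $c>0$. By Lemma 2.4(a),

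$$Q_1e_z=\pm e_{a-z}. \tag{2.10}$$

Let $M(c)$ be the submatrix of $Q_c$ with columns indexed by $Z_a\cap A$ and rows indexed by $Z_a\setminus B$.

For each $z\in Z_a\cap(A+B)$, choose $\alpha\in A$ and $\beta\in B$ with $z=\alpha+\beta$, and put $\rho=a-z$. Lemma 2.5 applies within each group. Let $\phi_{z,c}\in V$ be the product of the $r$ resulting polynomials.

By (i), every $e_y$ occurring in $\phi_{z,c}$ has $y\ge\alpha$, and hence $y\in A$. By (ii), every $e_y$ occurring in $Q_c\phi_{z,c}$ has $y\ge\beta$, and hence $y\in B$. So $\phi_{z,c}$ belongs to the kernel of $M(c)$. By (iii), $\phi_{z,c}\to e_z$, and therefore these $N$ vectors are linearly independent for large $c$. Consequently

$$\operatorname{rank}M(c)\le\#(Z_a\cap A)-N \tag{2.11}$$

for all large $c$.

Any minor of $M(c)$ whose order exceeds the right side of (2.11) is a rational function that vanishes for all large $c$. It therefore vanishes identically, and (2.11) holds also at $c=1$. But (2.10) shows that

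$$\operatorname{rank}M(1)=\#\{z\in Z_a\cap A:\ a-z\notin B\}.$$

Substitution in (2.11) gives (2.9). □

For $r=1$ and $a=(1,\dots,1)$, Theorem 2.6 is Proposition 2.1 of van den Berg and Jonasson (2012). Boxes with arbitrary sides are what is needed for arbitrary $\mathrm{PF}_2$ variables.

**DEFINITION 2.7.** Suppose that each group has at least two elements. In the *continuous case*, let $p_1,\dots,p_k$ be log concave densities on $\mathbb R$. In the *lattice case*, let them be probability functions on $\mathbb Z$, each having an interval as its support and satisfying $p_i(n)^2\ge p_i(n-1)p_i(n+1)$.

A random vector is *conditioned* $\mathrm{PF}_2$ if, for some $s_1,\dots,s_r$, it is concentrated on

$$L=\{x:S_b(x)=s_b,\ b=1,\dots,r\}$$

and has a density there proportional to $\pi(x)=\prod_i p_i(x_i)$. The reference measure is Lebesgue measure on $L$, or counting measure on $L\cap\mathbb Z^k$, and the integral of $\pi$ is assumed positive.

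This is the conditional distribution of independent $\mathrm{PF}_2$ variables given their group sums. The setting of Joag-Dev and Proschan is $r=1$.

**LEMMA 2.8.** *In the lattice case, let $\mathbf X$ be conditioned $\mathrm{PF}_2$ and let $\mathbf X'$ be an independent copy. There are constants $\lambda(m,a)\ge0$, indexed by $m\in\mathbb Z^k$ and $a\in\mathbb Z_+^k$, such that for every $g\ge0$*

$$Eg(\mathbf X,\mathbf X')=\sum_{m,a}\lambda(m,a)\sum_{z\in Z_a}g(m+z,\ m+a-z). \tag{2.12}$$

*If every $p_i$ vanishes on the negative integers, then only terms with $m\ge0$ occur.*

**PROOF.** For integers $u$ and $v$ with $v\ge0$, log concavity gives

$$\gamma_i(u,v)=p_i(u)p_i(u+v)-p_i(u-1)p_i(u+v+1)\ge0.$$

By telescoping,

$$p_i(n)p_i(n')=\sum_{u\le\min(n,n')}\gamma_i(u,\ n+n'-2u).$$

Hence $\pi(x)\pi(x')$ is the sum of $\prod_i\gamma_i(m_i,a_i)$ over all representations $(x,x')=(m+z,m+a-z)$ with $0\le z\le a$.

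In such a representation, $x$ and $x'$ both lie in $L$ if and only if $z\in Z_a$ and $m+a/2\in L$. So (2.12) holds with $\lambda(m,a)$ proportional to

$$1\{m+a/2\in L\}\prod_i\gamma_i(m_i,a_i).$$

If $p_i$ vanishes on the negative integers, then $\gamma_i(u,v)=0$ for $u<0$. □

Theorem 2.6 and Lemma 2.8 lead to the main result.

**THEOREM 2.9.** *Let $\mathbf X$ be conditioned $\mathrm{PF}_2$, in either the lattice or the continuous case. Then*

(a) *$\mathbf X$ is BK;*

(b) *$\mathbf X$ is dual BK;*

(c) *if $p_i(x)=0$ for all $x<0$ and all $i$, then $\mathbf X$ is SNBU.*

**PROOF.** We obtain (a) and (b) from a single inequality. Call a Borel set of pairs $(x,x')\in\mathbb R^k\times\mathbb R^k$ an *$I$-set* if it is increasing in $x$, decreasing in $x'$, and determined by the pairs $(x_i,x_i')$, $i\in I$. For each $I$ let $\mathcal A_I$ and $\mathcal B_I$ be $I$-sets, and denote the two unions by $\mathcal A$ and $\mathcal B$. We shall show that

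$$P\Big\{(\mathbf X,\mathbf X')\in\bigcup_{I\cap J=\emptyset}(\mathcal A_I\cap\mathcal B_J)\Big\}\le P\{(\mathbf X,\mathbf X')\in\mathcal A,\ (\mathbf X',\mathbf X)\in\mathcal B\}. \tag{2.13}$$

Take $\mathcal A_I=A_I\times\mathbb R^k$. The choice $\mathcal B_J=B_J\times\mathbb R^k$ then gives (2.1), and the choice $\mathcal B_J=\mathbb R^k\times C_J$ gives (2.2).

*Step 1: (2.13) in the lattice case.* Fix $m$ and $a$ in (2.12), and define the increasing sets

$$\tilde A=\{z\in\mathbb Z_+^k:(m+z,m+a-z)\in\mathcal A\},\qquad \tilde B=\{z\in\mathbb Z_+^k:(m+z,m+a-z)\in\mathcal B\}.$$

Suppose that $z\in Z_a$ and $(m+z,m+a-z)\in\mathcal A_I\cap\mathcal B_J$ with $I\cap J=\emptyset$. Then $z1_I\in\tilde A$ and $z-z1_I\in\tilde B$, so $z\in\tilde A+\tilde B$.

The event on the right of (2.13) corresponds exactly to the conditions $z\in\tilde A$ and $a-z\in\tilde B$. Apply Theorem 2.6, multiply by $\lambda(m,a)$, and sum.

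*Step 2: (c) in the lattice case.* Let $A,B\subset\mathbb Z_+^k$ be increasing. Fix $m\ge0$ and $a$, put $\tilde A=\{z\in\mathbb Z_+^k:m+z\in A\}$, and define $\tilde B$ likewise.

Suppose that $z\in Z_a$ and $m+z=\alpha+\beta$ with $\alpha\in A$ and $\beta\in B$. Let $y$ be the coordinatewise minimum of $\alpha$ and $z$. Then $0\le y\le z$, and

$$m+y=\min(m+\alpha,\ \alpha+\beta)\ge\alpha,\qquad m+z-y\ge\beta.$$

Thus $z=y+(z-y)\in\tilde A+\tilde B$. Theorem 2.6 and (2.12) give

$$P(\mathbf X\in A+B)\le P(\mathbf X\in A,\ \mathbf X'\in B),$$

which is (1.2).

*Step 3: lattice approximation.* In the continuous case, each $p_i$ has at most two points of discontinuity and is bounded by $Ke^{-\delta|x|}$ for some $K,\delta>0$. Let $\mathbf Y_n$ be the lattice conditioned $\mathrm{PF}_2$ vector with probability functions proportional to $j\mapsto p_i(j/n)$ and with group sums $\lfloor ns_b\rfloor$. We check that $\mathbf Y_n$ is well defined for large $n$ and that $\mathbf Y_n/n\to\mathbf X$ in distribution.

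Omit one coordinate from each group, and use the remaining coordinates $u\in\mathbb R^{k-r}$ to parametrize $L$ as $x(u)$. Let $x_n(u)$ be the point with free coordinates $\lfloor nu_i\rfloor/n$ and group sums $\lfloor ns_b\rfloor/n$. Then $x_n(u)\to x(u)$ uniformly.

Every coordinate of $x(u)$ is a nonconstant affine function of $u$. Hence $\pi(x_n(u))\to\pi(x(u))$ for almost every $u$. The exponential bounds allow dominated convergence, so for bounded continuous $g$

$$\int g(x_n(u))\,\pi(x_n(u))\,du\ \to\ \int g(x(u))\,\pi(x(u))\,du.$$

For $g=1$ the limit is positive. The left side, divided by its value for $g=1$, equals $Eg(\mathbf Y_n/n)$. This proves the claim. Pairs of independent copies converge in distribution as well.

*Step 4: (2.13) in the continuous case.* Each $\mathcal A_I$ contains a compact set of nearly the same probability. Adding to this compact set the closed cone $\{(x,x'):x_i\ge0\ge x_i',\ i\in I\}$ produces a closed $I$-set contained in $\mathcal A_I$. The same holds for each $\mathcal B_J$. These replacements lower the left side of (2.13) by an arbitrarily small amount and do not raise the right side. We may therefore assume that all the sets are closed.

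Enlarge each set by adding the cube $[-\varepsilon,\varepsilon]^{2k}$. The enlarged sets are closed sets of the same kinds, and each contains a neighborhood of the original set. Step 1 applies to them and to $\mathbf Y_n/n$. By the portmanteau theorem, the left side of (2.13) for the original sets is at most the right side for the enlarged sets. Let $\varepsilon\downarrow0$.

*Step 5: (c) in the continuous case.* We first reduce to closed sets. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) states that a Borel relation between Euclidean spaces has a universally measurable selection on its domain. So for $x\in A+B$ we may choose $\alpha(x)\in A$ measurably, with $x-\alpha(x)\in B$.

By Lusin's theorem, $\alpha$ is continuous on a compact set $F\subset A+B$ whose probability is arbitrarily close to that of $A+B$. The sets

$$\{\alpha(x):x\in F\}+\mathbb R_+^k,\qquad \{x-\alpha(x):x\in F\}+\mathbb R_+^k$$

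are closed increasing subsets of $A$ and $B$, and their sum contains $F$. We may therefore assume that $A$ and $B$ are closed.

Write $\mathbf 1=(1,\dots,1)$. For $\varepsilon>0$ put

$$A^\varepsilon=\{x\ge0:x+2\varepsilon\mathbf 1\in A\},\qquad A_n=\{y\in\mathbb Z_+^k:y/n\in A^\varepsilon\},$$

and define $B^\varepsilon$ and $B_n$ likewise. Let $O$ be the set of $x\in\mathbb R^k$ such that $x+\varepsilon\mathbf 1$ strictly exceeds some point of $A+B$ in every coordinate. This is an open set containing $A+B$.

Let $n\ge1/\varepsilon$, and suppose that $y\in\mathbb Z_+^k$ and $y/n\in O$. For suitable $\alpha\in A$ and $\beta\in B$,

$$(\alpha-\varepsilon\mathbf 1)^++(\beta-\varepsilon\mathbf 1)^+\le(\alpha+\beta-\varepsilon\mathbf 1)^+\le y/n.$$

The vectors $\lfloor n(\alpha-\varepsilon\mathbf 1)^+\rfloor$ and $\lfloor n(\beta-\varepsilon\mathbf 1)^+\rfloor$ lie in $A_n$ and $B_n$, and their sum is at most $y$. Hence $y\in A_n+B_n$.

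Since $A^\varepsilon$ and $B^\varepsilon$ are closed, Steps 2 and 3 give

$$\begin{aligned}P(\mathbf X\in A+B)&\le\liminf_n P(\mathbf Y_n/n\in O)\\&\le\limsup_n P(\mathbf Y_n\in A_n)\,P(\mathbf Y_n\in B_n)\le P(\mathbf X\in A^\varepsilon)\,P(\mathbf X\in B^\varepsilon).\end{aligned}$$

As $\varepsilon\downarrow0$, the sets $A^\varepsilon$ and $B^\varepsilon$ decrease to $A$ and $B$. □

The sums need not be fixed exactly.

**COROLLARY 2.10.** *For some or all of the groups, replace the condition $S_b(x)=s_b$ by a factor $w_b(S_b(x))$ in the density, where $w_b\ge0$ is log concave with an interval as its support. These groups may be singletons. If the total mass is finite and positive, then (a), (b) and (c) of Theorem 2.9 remain true.*

**PROOF.** The three properties are preserved by convergence in total variation. So we may assume that each $w_b$ vanishes outside $[-N,N]$ for some integer $N$. Adjoin to each weighted group a new variable with density, or probability function, proportional to $w_b(N-x)$. This variable is nonnegative and $\mathrm{PF}_2$. Condition the enlarged group to have sum $N$. The original coordinates then have the required distribution, and Theorem 2.9 and Property $\mathrm P_3$ apply. □

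In particular, one may condition each group sum to lie in an interval. The Curie–Weiss measures in Theorems 1.4 and 1.5 of van den Berg and Gandolfi (2013) are also of this form, with Bernoulli $p_i$ and $r=1$.

**REMARK 2.11.** None of the following three assumptions can simply be dropped.

(i) *Log concavity.* Let $X_1$ have probability function $p$, let $X_2$ and $X_3$ be fair Bernoulli variables, and take the three to be independent. Given that the sum is $n+1$, the covariance of $X_2$ and $X_3$ has the sign of $p(n-1)p(n+1)-p(n)^2$.

(ii) *Disjointness of the groups.* If $X_1+X_2$ and $X_2+X_3$ are both fixed, then $X_1-X_3$ is constant. So NA fails, except in degenerate cases.

(iii) *Monotonicity in the same direction in (1.1).* Given $X_1+X_2=s$, the events $\{X_1\ge t\}$ and $\{X_2\le s-t\}$ coincide, although they depend on different variables.

**REMARK 2.12.** Theorem 2.9 cannot be reduced to the Bernoulli case by writing each variable as a sum of indicators. Bernoulli variables given their sum are strongly Rayleigh. For such measures, the number of ones in any set of coordinates has a generating polynomial with only real zeros (Borcea, Brändén and Liggett, 2009). On the other hand, condition two independent, identically distributed geometric variables on $\mathbb Z_+$ to have sum 2. The first then has generating polynomial $(1+t+t^2)/3$, whose zeros are not real.

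## 3. Applications.

**3.1. *Standard multivariate distributions.*** Each distribution below is obtained by fixing the sum of independent nonnegative $\mathrm{PF}_2$ variables. Each is therefore BK, dual BK and SNBU.

| | Distribution | Independent variables |
|---|---|---|
| (a) | Multinomial | Poisson |
| (b) | Multivariate hypergeometric | Binomial |
| (c) | Dirichlet, all parameters $\ge1$ | Gamma |
| (d) | Dirichlet compound multinomial, all parameters $\ge1$ | Negative binomial |
| (e) | Uniform on $\{0\le x\le a,\ \sum x_i=s\}$, or on its lattice points | Uniform |

Restriction to an interval preserves $\mathrm{PF}_2$. So the three properties survive further conditioning on any event $\{l_i\le X_i\le u_i,\ i\in[k]\}$ of positive probability. They also hold for a convolution of unlike multinomials: take one group for each multinomial and use Property $\mathrm P_3$. For the unrestricted distributions (a) and (b), and for these convolutions, BK can already be deduced from van den Berg and Jonasson (2012).

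The restriction in (c) is exact for SNBU. Suppose that the first parameter is $\theta<1$. Then $P(X_1<t)\sim\kappa t^\theta$ as $t\downarrow0$, for some $\kappa>0$. Inequality (1.2) with $A=B=\{x_1\ge t\}$ would force $2^\theta\ge2$, which is false. Thus *a Dirichlet distribution is SNBU if and only if all its parameters are at least one.*

**3.2. *System lifetimes.*** Let $\mathbf X$ satisfy the hypothesis of Theorem 2.9(c) in the continuous case. Let $T\ge0$ be an increasing Borel function on $\mathbb R_+^k$ such that $T(\theta x)\ge\theta T(x)$ for $0\le\theta\le1$. Then

$$P\{T(\mathbf X)\ge u+v\}\le P\{T(\mathbf X)\ge u\}\,P\{T(\mathbf X)\ge v\},\qquad u,v>0. \tag{3.1}$$

Indeed, if $T(x)\ge u+v$, then $x$ is the sum of $ux/(u+v)\in\{T\ge u\}$ and $vx/(u+v)\in\{T\ge v\}$.

The lifetime of a coherent system is a maximum of minima of component lifetimes, so it is such a function. Hence a coherent system with independent $\mathrm{PF}_2$ component lifetimes is new better than used even when the total of those lifetimes is given. Reliability applications of (1.2) without conditioning go back to van den Berg and Kesten (1985).

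Order statistics and monotone norms also satisfy (3.1). For uniform spacings, examples are the largest sum of $m$ consecutive spacings and Greenwood's statistic in the form $(\sum X_i^2)^{1/2}$.

**3.3. *Optimal allocation and counts of disjoint occurrences.*** Let $\mathbf X$ be conditioned $\mathrm{PF}_2$, and suppose that its coordinates are to be shared among $m$ users after they have been observed. User $j$ receives the payoff $h_{j,I}(\mathbf X)$ from the set $I$, where $h_{j,I}$ is an increasing Borel function of the coordinates in $I$. Put

$$W=\max_{I_1,\dots,I_m\ \mathrm{disjoint}}\ \sum_j h_{j,I_j}(\mathbf X),\qquad W_j=\max_I h_{j,I}(\mathbf X).$$

Theorem 2.9 and (2.3) give

$$Ee^{tW}\le\prod_{j=1}^m Ee^{tW_j},\qquad t\ge0. \tag{3.2}$$

The right side involves only problems with a single user.

In particular, let $h_{j,I}$ be the indicator that the coordinates in $I$ guarantee an increasing event $A^{(j)}$. Then $W$ is the largest number of these events that occur disjointly. Write $\nu=\sum_j P(\mathbf X\in A^{(j)})$. The right side of (3.2) is at most $\exp\{\nu(e^t-1)\}$, and Markov's inequality gives

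$$P(W\ge n)\le e^{\,n-\nu}(\nu/n)^n,\qquad n>\nu>0.$$

For independent variables, bounds of this kind are given by Baron and Kahn (2019).

**3.4. *Negatively correlated normal variables are BK and dual BK.*** Joag-Dev and Proschan proved that such variables are NA. The stronger statement follows from Theorem 2.9 with groups of size two.

**PROOF.** Take the means to be zero, and let the covariance matrix $\Sigma$ have $\sigma_{ij}\le0$ for $i\ne j$. By the Perron–Frobenius theorem, each irreducible block of $\Sigma$ has a strictly positive eigenvector for its least eigenvalue, and this eigenvalue is nonnegative. So there is a strictly positive vector $v$ with $\Sigma v\ge0$. Replacing $X_i$ by $v_iX_i$, we may assume that the row sums of $\Sigma$ are nonnegative.

Take independent centered normal variables $Y_{ij}$, $0\le i<j\le k$, with

$$\operatorname{Var}Y_{0j}=\sum_{l=1}^k\sigma_{jl},\qquad \operatorname{Var}Y_{ij}=-\sigma_{ij}\quad(i\ge1),$$

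and put $Y_{ji}=-Y_{ij}$. The variables $\sum_{j\ne i}Y_{ij}$, $i=1,\dots,k$, have covariance matrix $\Sigma$.

Discard the pairs with zero variance. Each remaining pair $(Y_{ij},Y_{ji})$ is distributed as two independent normal variables conditioned to have sum zero. Theorem 2.9 and Property $\mathrm P_3$ complete the proof. □
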